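# Sharp lower bounds on Gaussian Fisher information under product-form stimulus-dependent correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the variances of $N$ Gaussian neurons are tuned to a stimulus and their correlation coefficients are not, Fisher information grows at least linearly in $N$. Josić, Shea-Brown, Doiron and de la Rocha allowed coefficients of the form $\rho_{ij}(\theta)=s_i(\theta)s_j(\theta)c_{ij}$. We determine how much information this stimulus dependence can remove when the tuning curves are evenly spaced and the variance is not constant. For smooth tuning curves and exponential spatial decay, the total information can fall to order $\sqrt N$, and no choice of the $s_i$ gives a smaller order. The lower bound follows from a sharp inequality involving the number of eigenvalues of the correlation matrix that are at least one. For analytic tuning curves and a suitable smooth decay, the information can fall to order $\log N$. This order is also optimal: if the ratios $s_i'/s_i$ are uniformly bounded, the stimulus-averaged information is at least of order $\log N$ for every choice of the $s_i$ and the $c_{ij}$.

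## 1 Introduction

Correlated variability can limit the benefit of pooling neural responses [2, 3]. In a homogeneous population whose correlations decay with the distance between preferred stimuli, the information in the firing rates saturates [4]. Shamir and Sompolinsky showed that the information in tuned *variances* escapes this limit and grows linearly with population size [5]; see also [6]. This analysis takes the correlation coefficients to be independent of the stimulus.

Correlations do, however, change with firing rate [7]. Josić et al. [1] modeled this by multiplying a fixed spatial profile by one stimulus-dependent factor for each neuron. They solved the model without spatial decay and studied exponential decay numerically. With decay, stimulus dependence changed the linear Fisher information by factors of about two. The covariance term, which dominated in large populations, moved in the same direction.

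Later work identified the correlations that limit, maximize or minimize the linear Fisher information [8, 9, 10], and studied limits on nonlinear information that are inherited from the sensory periphery [11]. We know of no result that determines how small the full Gaussian information can be in the model of [1].

We show that the loss can be an unbounded factor, and we find its order. The quantity that controls it is the part of each neuron's variance that is not shared with its neighbors. When this part is untuned, linear growth disappears. The same mechanism is known in statistics: the amplitude of a process observed in white noise carries information of order $\sqrt N$ for diffusions [12, 13], with other powers for Matérn fields [14]. Our examples adapt it to population codes. Our main results are two matching lower bounds, which hold even when the correlations are chosen separately for each neuron and each population size.

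Section 2 defines the model, and Section 3 gives its asymptotics with spatial decay, together with the examples. Section 4 bounds the information for any stimulus dependence and a given spatial structure. Section 5 lets the spatial structure vary as well. The three theorems are proved in the appendices.

## 2 Setup

**Structure of correlations.** The response to a stimulus $\theta$ is Gaussian, with means $f_i(\theta)$, variances $v_i(\theta)>0$ and correlation coefficients
$$\rho_{ij}(\theta)=s_i(\theta)\,s_j(\theta)\,c_{ij},\qquad i\ne j. \tag{1}$$
All functions are continuously differentiable. Let $E$ be the symmetric matrix with off-diagonal entries $c_{ij}$ and zero diagonal. With $S=\operatorname{diag}(s_i)$ and $V=\operatorname{diag}(v_i)$, the correlation and covariance matrices are
$$R=\mathrm{Id}+SES,\qquad Q=V^{1/2}RV^{1/2}.$$
We always require $R$ to be positive definite.

In a *ring population*, $\phi_i=2\pi i/N$, $f_i(\theta)=f(\theta-\phi_i)$ and $v_i(\theta)=v(\theta-\phi_i)$, where $f$ and $v$ are fixed $2\pi$-periodic functions. This definition places no symmetry on the $s_i$ or the $c_{ij}$.

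**Fisher information.** As in [1], $I_F=I_F^{\rm mean}+I_F^{\rm cov}$, where
$$I_F^{\rm mean}=\mathbf f'^{\,T}Q^{-1}\mathbf f',\qquad I_F^{\rm cov}=\tfrac12\|Q'\|_Q^2,\qquad \|X\|_Q:=\|Q^{-1/2}XQ^{-1/2}\|_F .$$
Here $\|\cdot\|_F$ is the Frobenius norm. The norm $\|X\|_Q$ is unchanged by a simultaneous congruence of $X$ and $Q$, and it decreases when $Q$ increases. Since $I_F^{\rm cov}$ is the Fisher information of the centered Gaussian family, discarding neurons cannot increase it.

Put $\gamma_i=v_i'/v_i$. When $s_i\ne0$, put $Z_i=s_i'/s_i$ and $Y_i=Z_i+\gamma_i/2$. Let $\Gamma,Z,Y$ be the corresponding diagonal matrices. Then $2I_F^{\rm cov}=\|\dot Q\|_R^2$, where
$$\begin{aligned}\dot Q:=V^{-1/2}Q'V^{-1/2}&=\tfrac12(\Gamma R+R\Gamma)+Z(R-\mathrm{Id})+(R-\mathrm{Id})Z\\&=\Gamma+Y(R-\mathrm{Id})+(R-\mathrm{Id})Y.\end{aligned}\tag{2}$$

In the stimulus-independent (SI) case $Z=0$. Setting $X=\frac12R^{-1/2}\Gamma R^{1/2}$ gives the familiar linear growth, for any $R$:
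$$I_F^{\rm cov}=\tfrac12\|X+X^T\|_F^2\ \ge\ 2\operatorname{Tr}X^2=\tfrac12\sum_i\gamma_i^2. \tag{3}$$

## 3 Large populations with spatial correlation decay

In this section we take a ring population with $s_i(\theta)=s(\theta-\phi_i)$ and $c_{ij}=c(\phi_i-\phi_j)$. The functions $f,v,s$ are fixed, periodic and infinitely differentiable, with $0<s<1$. The profile $c(\phi)=\sum_k\hat c_ke^{\mathrm ik\phi}$ is even, with $c(0)=1$. We split the variance into a *shared* and a *private* part:
$$v=u^2+d,\qquad u=s\sqrt v,\qquad d=v(1-s^2).$$

We consider two kinds of decay, each with its own scale $K_N$.

- **(P)** $\hat c_k\asymp(1+|k|)^{-\beta}$ for some $\beta>1$, and $K_N=N^{1/\beta}$.
- **(A)** $c(\phi)=(\cosh\tau-1)/(\cosh\tau-\cos\phi)$ with $\tau>0$, so that $\hat c_k=\tanh(\tau/2)e^{-\tau|k|}$, and $K_N=\log N$. Here we also require $u'/u$ and $f'/u$ to extend analytically to a neighborhood of the strip $|\operatorname{Im}\phi|\le\tau/2$.

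The exponential profile $e^{-|\phi|/\alpha}$ of [1], with $|\phi|\le\pi$, is of type (P) with $\beta=2$, because
$$\hat c_k=\frac{\alpha\,\big(1-(-1)^ke^{-\pi/\alpha}\big)}{\pi(1+\alpha^2k^2)}.$$
If $f,v,s$ are real analytic, the requirement in (A) holds for all small $\tau$.

**Theorem 1.** *Under (P) or (A), uniformly in $\theta$,*
$$I_F^{\rm mean}=O(1),\qquad \sqrt{I_F^{\rm cov}}=\sqrt{N\mathcal J}+O\big(\sqrt{K_N}\big),\qquad \mathcal J=\frac1{4\pi}\int_0^{2\pi}\Big(\frac{d'}{d}\Big)^2d\phi. \tag{4}$$

The proof is in Appendix A. To leading order, only the tuning of the private variance matters. The range of the decay does not enter $\mathcal J$.

**Correlations that depend on rate.** Suppose that $v=f$ is not constant and that $s^2=\rho(f)$. Then
$$\frac{d'}d=(1-\chi)\frac{f'}f,\qquad \chi=\frac{f\rho'(f)}{1-\rho(f)}.$$
Relative to the SI case, $\mathcal J$ rises if correlations decrease with rate, and falls if $0<\chi<2$ throughout. These are the directions found numerically in [1]. If $\chi>2$ throughout, correlations that increase with rate raise $\mathcal J$ as well.

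**Loss of linear growth.** Fix $0<v_0<\min v$ and choose
$$s^2=1-\frac{v_0}{v}. \tag{5}$$
When $v=f$, this is an increasing, concave function of the firing rate. The private variance is now the constant $v_0$, so Theorem 1 gives $I_F=O(K_N)$. By (3), every SI population with the same nonconstant variance tuning has information at least of order $N$.

For a concrete example, take $f=v=10+4e^{(\cos\phi)/2}$ and $v_0=10$. Then $0.19<s^2<0.4$, so all pairwise correlations are below $0.4$. Both $u'/u$ and $f'/u$ are entire, so every $\tau$ is allowed in (A). As the range of either profile grows, the limiting average correlation moves continuously from $0$ to more than $0.19$. It can therefore be set to $0.1$, the value used in [1]. The total information is then $O(\sqrt N)$ with exponential decay and $O(\log N)$ with decay (A).

**Remark 1.** More strongly tuned variances require larger correlations for this effect. If $s^2\le\rho_*$, the oscillation of $\log d$ is at least $\log[(1-\rho_*)v_{\max}/v_{\min}]$. The Cauchy–Schwarz inequality then gives
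$$\mathcal J\ge\frac1{2\pi^2}\Big(\log_+\frac{(1-\rho_*)v_{\max}}{v_{\min}}\Big)^2.$$
In the setting of this section, growth is therefore linear when $\rho_*<1-v_{\min}/v_{\max}$. Above that threshold, (5) with $v_0$ near $v_{\min}$ makes it sublinear. For the tuning curve in [1], which ranges from $5$ to $50$, the threshold is $0.9$.

## 4 The case of arbitrary stimulus dependence

One might hope to remove more information by letting the $s_i$ differ irregularly between neurons, change sign, or depend on $N$. The next bound covers all such choices.

For a set $J$ of neurons, let $\kappa(J)$ be the number of nonnegative eigenvalues of the principal submatrix $E_J$. If no $s_i$ vanishes, Sylvester's law of inertia shows that $\kappa(J)$ is also the number of eigenvalues of $R_J$ that are at least one. This is the Kaiser–Guttman number of factor analysis [15]. In the model (1) it is determined by the spatial structure alone.

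**Theorem 2.** *Consider any population of the form (1), any stimulus $\theta$ and any $\gamma>0$. Suppose that $\gamma_i(\theta)\ge\gamma$ for all $i\in J$, or that $\gamma_i(\theta)\le-\gamma$ for all $i\in J$. Then*
$$I_F^{\rm cov}(\theta)\ \ge\ \tfrac12\,\gamma^2\,\kappa(J). \tag{6}$$

The proof, in Appendix B, constructs a quadratic readout that recovers this much information. In the SI case, (3) guarantees $\gamma^2/2$ for each neuron in $J$. With stimulus dependence, the same amount is guaranteed for each eigenvalue that is at least one.

**Sharpness of the constant.** Divide the population into $\kappa$ groups of sizes $n_b\ge2$, with $c_{ij}=1$ within groups and $c_{ij}=0$ between them. Then $E$ has exactly $\kappa$ nonnegative eigenvalues. At the given stimulus let $v_i=1$ and $v_i'=\gamma$, and use (5). Then
$$I_F^{\rm cov}=\frac{\gamma^2}2\sum_{b=1}^{\kappa}\Big(\frac{n_b}{v_0+(1-v_0)n_b}\Big)^2,$$
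which tends to $\gamma^2\kappa/2$ as $v_0\to0$.

**Corollary 1.** *Take a ring population with smooth $f$ and $v$, with $v$ nonconstant, and with a profile of type (P). At every stimulus,*
$$\inf_{s_1,\dots,s_N}I_F\asymp N^{1/\beta}.$$
*The choice (5) attains this order at all stimuli simultaneously. For exponential decay the order is $\sqrt N$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, choose $\gamma>0$ and an integer $m$ such that, for every $\theta$ and all large $N$, some arc $J$ of $\lceil N/m\rceil$ neurons has $\gamma_i\ge\gamma$.

Partition the ring into arcs $J_1,\dots,J_m$ no longer than $J$. The matrix $C=\mathrm{Id}+E$ is positive definite, so $C\preceq m\bigoplus_l C_{J_l}$. It is also circulant, so each $C_{J_l}$ is a principal submatrix of $C_J$. By interlacing, $C$ has at most $m\kappa(J)$ eigenvalues of size at least $m$.

The eigenvalue of $C$ at frequency $k$ is at least $N\hat c_k$. Hence the number of these eigenvalues is at least of order $N^{1/\beta}$, and (6) applies. ∎

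## 5 Arbitrary stimulus dependence with arbitrary spatial structure

A smoother profile has fewer large eigenvalues, and for $c\equiv1$ the bound (6) does not grow with $N$. Theorem 2 thus leaves open whether a joint choice of the $s_i$ and the $c_{ij}$ can make the information saturate.

**Theorem 3.** *Take a ring population whose variance tuning curve $v$ is nonconstant and three times continuously differentiable, and let $L>0$. There are $b>0$ and $N_0$, depending only on $v$ and $L$, such that*
$$\frac1{2\pi}\int_0^{2\pi}I_F^{\rm cov}(\theta)\,d\theta\ \ge\ b\log N \tag{7}$$
*for every $N\ge N_0$ and all correlations of the form (1) with $s_i\neq0$ and $|s_i'/s_i|\le L$.*

The $c_{ij}$ may have either sign, and they need not be related to the preferred stimuli. Both they and the $s_i$ may depend on $N$.

The proof is in Appendix C, and its outline is as follows. If the information is small, Theorem 2 shows that the shared noise has few dimensions. Its subspace must also be nearly invariant under $Y$, since a rotation of that subspace would be easy to detect. This forces the numbers $Y_i$ to lie near the roots of a polynomial of low degree. Small information also forces the private variances to be nearly untuned. That determines how each $Y_i$ varies with $\theta$, and prevents such clustering at most stimuli.

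**Corollary 2.** *Take a ring population with real analytic $f$ and $v$, with $v$ nonconstant, and let $L>0$. Over the correlations allowed in Theorem 3, the infimum of the stimulus-averaged $I_F$ is of order $\log N$.*

*Proof.* For (5) we have $s'/s=v_0v'/[2v(v-v_0)]$, which is bounded by $L$ when $v_0$ is small. Theorem 1, with profile (A) and small $\tau$, gives the upper bound. Theorem 3 gives the lower bound. ∎

**Remark 2.** The average in (7) is needed. Fix a stimulus at which no $\gamma_i$ vanishes, and let $y=\max|\gamma_i|$. Form two groups according to the sign of $\gamma_i$, with $c_{ij}=1$ within groups and $0$ between them. At this stimulus set $s_i^2=|\gamma_i|/2y$ and $Y_i=y\operatorname{sign}\gamma_i$, so that $|Z_i|\le y$. In each group $\dot Q=\pm2y\,\mathbf s\mathbf s^T$ and $R\succeq\mathbf s\mathbf s^T$. Hence $I_F^{\rm cov}\le4y^2$ at this one stimulus.

**Remark 3.** The product form is also needed. Let $u$ be a trigonometric polynomial of degree $m\geq1$, let $\epsilon>0$, and set
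$$Q_{ij}=v_0\delta_{ij}+u(\theta-\phi_i)u(\theta-\phi_j)+\epsilon\sum_{|q|\le2m}\cos q(\phi_i-\phi_j),\qquad f_i=Q_{ii}.$$
For $N>4m$, both $\mathbf f'$ and $Q'$ are supported on the Fourier modes $|q|\le2m$. This subspace is invariant under $Q$, and $Q\succeq\epsilon N\,\mathrm{Id}$ on it. Since $|\mathbf f'|^2$ and $\|Q'\|_F$ are $O(N)$, we have $I_F=O(1)$, although the variances are tuned.

## 6 Discussion

The linear growth of information in tuned variances relies on the assumption that correlation coefficients do not depend on the stimulus. In the model of [1], moderate correlations that increase with rate can reduce this growth to $\sqrt N$ or $\log N$. Under the stated hypotheses, these are the smallest possible orders for exponential decay and for arbitrary spatial structure, respectively.

As a relation between correlation and rate, (5) is special, and by (4) any fixed tuning of the private variance restores linear growth. It does have a simple interpretation: the private noise is additive, and the stimulus modulates only the shared fluctuations. Measurements of variance tuning therefore say little about large populations unless they separate the two parts.

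The upper bounds use Gaussianity, but the lower bounds extend further. Suppose that the centered response $\boldsymbol\eta$ of a regular family satisfies $\operatorname{Var}(\boldsymbol\eta^TA\boldsymbol\eta)\le2K\operatorname{Tr}[(AQ)^2]$ for all symmetric $A$. The Cramér–Rao inequality for the quadratic statistic with $A=Q^{-1}Q'Q^{-1}$ gives $I_F\ge\|Q'\|_Q^2/2K$. Thus (6) and (7) hold for $I_F$ with an extra factor $1/K$.

We have not found the best constants in Corollaries 1 and 2. We also do not know whether the bound on $s_i'/s_i$ can be removed from Theorem 3.

## Appendix A. Asymptotics with spatial decay

We prove Theorem 1. Let $C=\mathrm{Id}+E$, and let $U$ and $D$ be diagonal with entries $u(\theta-\phi_j)$ and $d(\theta-\phi_j)$. Then $Y=U'U^{-1}$ and
$$Q=D+UCU=U(C+\Delta)U,\qquad Q'=D'+U(YC+CY)U.$$
Here $\Delta=DU^{-2}\succeq\delta\,\mathrm{Id}$ for a constant $\delta>0$.

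The eigenvectors of $C$ are the discrete Fourier modes, with eigenvalues
$$\lambda_a=N\sum_{k\equiv a\ (\mathrm{mod}\ N)}\hat c_k.$$
Since $x\mapsto\min(1,x)$ is subadditive,
$$t:=\sum_a\frac{\lambda_a}{\lambda_a+\delta}\le\sum_{k\in\mathbb Z}\min\Big(1,\frac{N\hat c_k}\delta\Big)=O(K_N).$$
We also have $\hat c_{k\pm q}\le\omega_q\hat c_k$ with $\omega_q\geq1$, where $\omega_q=O((1+|q|)^\beta)$ under (P) and $\omega_q=e^{\tau|q|}$ under (A). It follows that $\lambda_{a\pm q}\le\omega_q\lambda_a$.

**The mean term.** Let $h=f'/u$, and let $\mathbf h$ have entries $h(\theta-\phi_j)$. By the Cauchy–Schwarz inequality within each residue class,
$$I_F^{\rm mean}\le\mathbf h^TC^{-1}\mathbf h=\sum_a\frac{\big|\sum_{k\equiv a}\hat h_ke^{\mathrm ik\theta}\big|^2}{\sum_{k\equiv a}\hat c_k}\le\sum_k\frac{|\hat h_k|^2}{\hat c_k}<\infty.$$

**The shared variance.** Let $\hat y_q$ be the Fourier coefficients of $u'/u$. Then $Y=\sum_q\hat y_qe^{\mathrm iq\theta}M_q$, where $M_q=\operatorname{diag}(e^{-\mathrm iq\phi_j})$ shifts the Fourier modes by $q$. Therefore
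$$\|M_qC+CM_q\|_{C+\delta\mathrm{Id}}^2=\sum_a\frac{(\lambda_a+\lambda_{a-q})^2}{(\lambda_a+\delta)(\lambda_{a-q}+\delta)}\le8\omega_qt.$$
Indeed, if $\lambda$ is the larger of the two eigenvalues in a term, that term is at most $4\omega_q\lambda^2/(\lambda+\delta)^2$. By congruence, monotonicity and the triangle inequality,
$$\|U(YC+CY)U\|_Q\le\sqrt{8t}\,\sum_q|\hat y_q|\sqrt{\omega_q}=O(\sqrt{K_N}).$$

**The private variance.** Put $B=D'D^{-1}$ and $G=(\mathrm{Id}+\Delta^{-1/2}C\Delta^{-1/2})^{-1}$. Then $\|D'\|_Q=\|G^{1/2}BG^{1/2}\|_F$. The ordered eigenvalues of $\Delta^{-1/2}C\Delta^{-1/2}$ are at most those of $C/\delta$, so
$$\|\mathrm{Id}-G^{1/2}\|_F^2\le\operatorname{Tr}(\mathrm{Id}-G)\le t.$$
The operator norms of $B$ and $G$ are bounded, and hence $\|D'\|_Q=\|B\|_F+O(\sqrt t)$. A Riemann sum gives $\|B\|_F^2=2N\mathcal J+O(1)$. The triangle inequality for $\|Q'\|_Q$ now yields (4). ∎

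## Appendix B. A quadratic readout for arbitrary stimulus dependence

We prove Theorem 2. Discard the neurons outside $J$, and reverse $\theta$ if necessary, so that all $\gamma_i\ge\gamma$. At a fixed stimulus, $I_F^{\rm cov}$ is continuous in the values $s_i$ and $s_i'$, while $\kappa(J)$ does not depend on them. We may therefore assume that no $s_i$ vanishes.

For every symmetric matrix $A$, the Cauchy–Schwarz inequality gives
$$(\operatorname{Tr}A\dot Q)^2\le2I_F^{\rm cov}\,\operatorname{Tr}[(AR)^2]. \tag{8}$$
By the first line of (2),
$$\operatorname{Tr}A\dot Q=\sum_i\gamma_i(AR)_{ii}+2\sum_iZ_i\big[(AR)_{ii}-A_{ii}\big]. \tag{9}$$
We choose $A$ so that every term of the second sum is nonnegative.

Split the neurons into a block $+$, where $Z_i\ge0$, and a block $-$, where $Z_i<0$. Either block may be empty. Define
$$H=R_{++}-R_{+-}R_{--}^{-1}R_{-+},\qquad T=\begin{pmatrix}\mathrm{Id}&-R_{+-}R_{--}^{-1}\end{pmatrix}.$$
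Let $\Pi$ be the spectral projection of $H$ for the eigenvalues in $[1,\infty)$, and set
$$A=T^TH^{-1}\Pi T+\begin{pmatrix}0&0\\0&R_{--}^{-1}\end{pmatrix}.$$
Since $TR=(H\ \ 0)$,
$$AR=\begin{pmatrix}\Pi&0\\R_{--}^{-1}R_{-+}(\mathrm{Id}-\Pi)&\mathrm{Id}\end{pmatrix}.$$
The diagonal of $AR$ is nonnegative, and $\operatorname{Tr}AR=\operatorname{Tr}[(AR)^2]=m$, where $m$ is the rank of $\Pi$ plus the size of block $-$.

On block $+$ we have $A_{++}=H^{-1}\Pi\preceq\Pi$, so $(AR)_{ii}\ge A_{ii}$. On block $-$ we have $A_{--}\succeq R_{--}^{-1}$. The inverse of a correlation matrix has diagonal entries at least one, so there $A_{ii}\ge1=(AR)_{ii}$.

Thus (9) is at least $\gamma m$, and (8) gives $I_F^{\rm cov}\ge\gamma^2m/2$.

It remains to compare $m$ with $\kappa(J)$. Block elimination shows that $R-(\mathrm{Id}\oplus0)$ is congruent to $(H-\mathrm{Id})\oplus R_{--}$. It therefore has exactly $m$ nonnegative eigenvalues. Since $R-(\mathrm{Id}\oplus0)\succeq R-\mathrm{Id}=SES$, we obtain $m\ge\kappa(J)$. ∎

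## Appendix C. The logarithmic lower bound

We prove Theorem 3. All constants implicit in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $v$ and $L$.

**Choice of a subpopulation.** On a component of $\{v'>0\}$, the function $\log v'$ tends to $-\infty$ at both ends, so it is not convex. There is therefore a closed interval on which $v'>0$ and $h:=v''/v'$ has a strictly negative derivative.

Choose a fixed interval $\Theta$ of stimuli, and an arc of $n\gtrsim N$ consecutive neurons, such that $\theta-\phi_i$ stays in that interval for all $\theta\in\Theta$. Discard the other neurons. Writing $h_i(\theta)=h(\theta-\phi_i)$, we have on $\Theta$
$$v_i\asymp v_i'\asymp\gamma_i\asymp1,\qquad |Y_i|\lesssim1,\qquad |h_i-h_j|\gtrsim|i-j|/n. \tag{10}$$

Let $\mathcal I(\theta)$ be the value of $I_F^{\rm cov}$ for this subpopulation, and let $\bar{\mathcal I}$ be its average over $\Theta$. It suffices to prove $\bar{\mathcal I}\gtrsim\log n$. A symmetric matrix of trace zero has a nonnegative eigenvalue, so Theorem 2 gives $\mathcal I\gtrsim1$. We may assume that $\bar{\mathcal I}/n$ is below a small constant, since otherwise there is nothing to prove.

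**Step 1: Structure at a single stimulus.**

**Lemma.** *For each $\theta\in\Theta$ there is an $n\times k$ matrix $W$, with $k\lesssim\mathcal I$ and with rows $W_i$ of squared length $\ell_i\le1$, that has the following properties.*

*(a) $YW=WB+F$ for matrices $B$ and $F$ with $\|B\|_F^2+\|F\|_F^2\lesssim\mathcal I$.*

*(b) $\sum_i(\gamma_i-2Y_i\ell_i)^2\lesssim\mathcal I$. Moreover, $\ell_i\gtrsim1$ and $Y_i\gtrsim1$ for all but $O(\mathcal I)$ neurons.*

*(c) $R-\mathrm{Id}=WW^T-\operatorname{diag}(\ell_i)+\Omega$, with $\|\Omega\|_F^2\lesssim\mathcal I$.*

*Proof.* Let $e_a$ be orthonormal eigenvectors of $R$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Let $k$ be the number of eigenvalues that are at least $4$. Theorem 2 gives $k\lesssim\mathcal I$.

Let $W$ have columns $\sqrt{\mu_a}\,e_a$ for $a\le k$, and put $R_0=R-WW^T$. Then $0\preceq R_0\preceq4\,\mathrm{Id}$ and $(R_0)_{ii}=1-\ell_i$.

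We use the indices $a,b$ for matrix entries in the eigenbasis. By (2),
$$\dot Q_{ab}=\Gamma_{ab}+(\mu_a+\mu_b-2)Y_{ab}=\sqrt{\mu_a\mu_b}\,M_{ab},\qquad\text{where}\quad\sum_{a,b}M_{ab}^2=2\mathcal I.$$
For $a\le k$ we have $\mu_a+\mu_b-2\ge\mu_a/2$, and hence
$$\sqrt{\frac{\mu_a}{\max(\mu_b,4)}}\;|Y_{ab}|\le2|M_{ab}|+|\Gamma_{ab}|.$$
The squares of the right side, summed over $a\le k$ and all $b$, total $O(\mathcal I+k)=O(\mathcal I)$. Define $B_{ba}=\sqrt{\mu_a/\mu_b}\,Y_{ba}$ for $a,b\le k$, and let $F$ have columns $\sqrt{\mu_a}\sum_{b>k}Y_{ba}e_b$. This proves (a).

Next let $X=\Gamma+Y(R_0-\mathrm{Id})+(R_0-\mathrm{Id})Y$. For $a,b>k$ we have $X_{ab}=\dot Q_{ab}$, so $|X_{ab}|\le4|M_{ab}|$. The operator norm of $X$ is bounded, so the other $k$ rows and columns contribute $O(k)$ to $\|X\|_F^2$. Thus $\|X\|_F^2\lesssim\mathcal I$. In the basis of neurons,
$$X_{ii}=\gamma_i-2Y_i\ell_i,\qquad X_{ij}=(Y_i+Y_j)(R_0)_{ij}\quad(i\ne j).$$
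The diagonal gives the sum in (b). Hence $2Y_i\ell_i\ge\gamma_i/2$ for all but $O(\mathcal I)$ neurons. As $0\le\ell_i\le1$ and $|Y_i|\lesssim1$, the rest of (b) follows.

For (c), let $\Omega$ be the off-diagonal part of $R_0$. If neither $i$ nor $j$ is exceptional in (b), then $|\Omega_{ij}|\lesssim|X_{ij}|$. Each exceptional row or column has length at most $4$. ∎

**Step 2: The private variances are nearly untuned.** Choose $\theta_0\in\Theta$ with $\mathcal I(\theta_0)\le\bar{\mathcal I}$. Put $t_i(\theta)=s_i(\theta)/s_i(\theta_0)$ and $T=\operatorname{diag}(t_i)$. The bound on $s_i'/s_i$ gives $t_i\asymp1$, and the product form gives
$$R(\theta)-\mathrm{Id}=T\big(R(\theta_0)-\mathrm{Id}\big)T.$$

Let $\Xi=\operatorname{diag}\big(\ell_i(\theta)-t_i^2\ell_i(\theta_0)\big)$, a matrix of bounded operator norm. Applying (c) at both stimuli gives $\Xi=\Xi_1+\Xi_2$, where the rank of $\Xi_1$ and $\|\Xi_2\|_F^2$ are both $O(\mathcal I(\theta)+\bar{\mathcal I})$. If $P$ is the orthogonal projection onto the range of $\Xi_1$, then
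$$\|\Xi\|_F^2=\|P\Xi\|_F^2+\|(\mathrm{Id}-P)\Xi_2\|_F^2\lesssim\mathcal I(\theta)+\bar{\mathcal I}. \tag{11}$$

Define effective shared and private variances by
$$g_i(\theta)=v_i(\theta)\,t_i(\theta)^2\,\ell_i(\theta_0),\qquad w_i=v_i-g_i.$$
These are continuously differentiable, with $g_i'=2Y_ig_i$ and $w_i'=v_i\big(\gamma_i-2Y_it_i^2\ell_i(\theta_0)\big)$. By (b) and (11), the numbers $\epsilon_i=\big(\int_\Theta w_i'^2\,d\theta\big)^{1/2}$ satisfy $\sum_i\epsilon_i^2\lesssim\bar{\mathcal I}$.

Put $\bar g_i(\theta)=v_i(\theta)-w_i(\theta_0)$, so that $|\bar g_i-g_i|\lesssim\epsilon_i$ on $\Theta$. Remove the neurons that are exceptional in (b) at $\theta_0$, and those for which $\epsilon_i$ exceeds a small constant. This removes $O(\bar{\mathcal I})$ neurons. On the remaining set $\mathcal G$ we have $g_i\asymp\bar g_i\asymp1$ throughout $\Theta$.

For $i\in\mathcal G$ define $y_i=v_i'/(2\bar g_i)$, so that $y_i\asymp1$. Since $Y_i=(v_i'-w_i')/(2g_i)$, we have $|Y_i-y_i|\lesssim|w_i'|+\epsilon_i$. Therefore
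$$\int_\Theta\sum_{i\in\mathcal G}(Y_i-y_i)^2\,d\theta\lesssim\bar{\mathcal I}. \tag{12}$$

**Step 3: The $y_i$ do not cluster.** For distinct $i,j\in\mathcal G$, let
$$\psi=\frac{v_i'}2\Big(\frac1{y_i}-\frac1{y_j}\Big)=\bar g_i-\frac{v_i'}{v_j'}\,\bar g_j.$$
Because $\bar g_i'=v_i'$ and $\bar g_j'=v_j'$,
$$\psi'=-\frac{v_i'}{v_j'}\,(h_i-h_j)\,\bar g_j.$$
By (10), $\psi$ is monotone and $|\psi'|\gtrsim|i-j|/n$. Also $|y_i-y_j|\gtrsim|\psi|$. It follows that
$$\int_\Theta|y_i-y_j|^{-1/2}\,d\theta\lesssim\big(n/|i-j|\big)^{1/2},$$
and these bounds sum to $O(n^2)$ over all pairs. By Markov's inequality and (12), there is one stimulus $\theta\in\Theta$ at which
$$\mathcal I(\theta)\lesssim\bar{\mathcal I},\qquad\sum_{i\in\mathcal G}(Y_i-y_i)^2\lesssim\bar{\mathcal I},\qquad\sum_{i\ne j\in\mathcal G}|y_i-y_j|^{-1/2}\lesssim n^2. \tag{13}$$
We fix this stimulus and take $k,W,B,F,\ell_i$ from the Lemma. Since $\bar{\mathcal I}/n$ is small, (b) implies $k\ge1$.

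**Step 4: Two bounds on a polynomial.** Let $p(y)=\det(y\,\mathrm{Id}-B)$, which is monic of degree $k\lesssim\bar{\mathcal I}$. For $i\in\mathcal G$, row $i$ of (a) reads
$$W_i(y_i\mathrm{Id}-B)=F_i+(y_i-Y_i)W_i=:\tilde F_i,$$
and $\sum_{i\in\mathcal G}|\tilde F_i|^2\lesssim\bar{\mathcal I}$ by (13). Multiplying by the adjugate gives
$$p(y_i)\,W_i=\tilde F_i\operatorname{adj}(y_i\mathrm{Id}-B).$$

The operator norm of the adjugate is the product of the $k-1$ largest singular values of $y_i\mathrm{Id}-B$. Since $\sigma\le e^{\sigma^2}$, this product is at most $\exp\|y_i\mathrm{Id}-B\|_F^2\le e^{O(\bar{\mathcal I})}$. Hence
$$\sum_{i\in\mathcal G}\ell_i\,p(y_i)^2\le e^{O(\bar{\mathcal I})}. \tag{14}$$
A related use of Sylvester equations to bound singular values appears in [16].

We now bound the same sum from below, by a discrete version of Cartan's lemma. For each root $z$ of $p$, list the distances $|y_i-z|$, $i\in\mathcal G$, in increasing order as $r_1\le r_2\le\cdots$. The first $m$ points lie within $2r_m$ of one another, so (13) gives $m(m-1)(2r_m)^{-1/2}\lesssim n^2$. Thus, for a constant $a\in(0,1]$,
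$$r_m\ge a\,(m/n)^4\qquad(m\ge2).$$

Form $\mathcal G'$ by removing from $\mathcal G$ the first neuron in each of these $k$ lists, and the neurons that are exceptional in (b). Only $O(\bar{\mathcal I})$ neurons have been removed in total, so $|\mathcal G'|\ge n/2$. For each root,
$$\sum_{i\in\mathcal G'}\log|y_i-z|\ge\sum_{m=2}^n\log\big(a(m/n)^4\big)\ge-O(n).$$
Summing over the roots shows that the average of $\log|p(y_i)|$ over $\mathcal G'$ is at least $-O(k)$. Since $\ell_i\gtrsim1$ on $\mathcal G'$, the inequality of arithmetic and geometric means gives
$$\sum_{i\in\mathcal G'}\ell_i\,p(y_i)^2\gtrsim n\,e^{-O(k)}.$$

Comparing this with (14), and using $k\lesssim\bar{\mathcal I}$ and $\bar{\mathcal I}\gtrsim1$, we obtain $n\le e^{O(\bar{\mathcal I})}$. This proves (7). ∎
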